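# One Rung at a Time: The Price of a Frozen Encoder in Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing methods for domain generalization, such as LADDER, pass unlabeled target examples through a frozen style encoder and use the codes to choose among source classifiers. We determine what freezing costs. Let the style laws on $[0,1]^d$ form an $m$-dimensional Ahlfors-regular family in Wasserstein distance, and let the prediction rule be Lipschitz in the law. A router knows $E$ sources exactly and makes $R$ passes over $n$ target examples. Each pass extracts at most $B\ge1$ bits of information per example, and the encoder may be updated between passes. When $d\gtrsim n^m$ and the regularity constant is large enough, the minimax squared error is of order
$$E^{-2/m}+n^{-1}+(nB)^{-1+(m/(m+2))^R},$$
uniformly in $E,n,B,R$. Every update therefore improves the exponent of the last term. For fixed $B$, about $\log\log n/\log(1+2/m)$ passes are necessary and sufficient to reduce that term to $O(1/n)$. We also find the exact exponent for a fixed number of bits and passes in each fixed dimension $d\ge3$ with $d>m$. Finally, we find, up to logarithms, the best worst-case Hölder modulus with which a frozen randomized encoder into $[0,1]^{d_s}$, $d_s<d$, can separate such a family.

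## 1 Introduction

Domain generalization (DG) asks for a predictor, trained on labeled source domains, that works on a domain it has never seen. When the prediction rule changes with the domain, the learner has to work out where the target lies among the sources. Marginal transfer learning and distribution regression do this from unlabeled covariates (Blanchard et al., 2011; Póczos et al., 2013). LADDER (Jiang et al., 2026) is a recent instance. It freezes a style encoder and one classifier per source. It then weights the classifiers by the Wasserstein distance between the encoded target sample and stored source fingerprints.

Freezing separates this design from test-time adaptation, where the target sample may change the network (Sun et al., 2020; Wang et al., 2021). The guarantees of Jiang et al. do not say what freezing costs. They posit an oracle style representation in which the rule is Lipschitz, and they charge a learned encoder for its distance from that oracle. They leave open whether a compact frozen encoder of this kind exists.

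There is reason to doubt that it does. The cues that distinguish two forest cameras may be useless for two desert cameras. A frozen encoder must reserve room for both, because it does not know where the target will fall. An encoder updated after a first look can spend its capacity near the target, and can repeat this at finer scales. We show that this effect is polynomial in the sample size and compute its worst-case order.

Recent theory of test-time adaptation concerns recovery time (Zhou et al., 2026) and identifiability (Jhawar and Wang, 2026). The work closest to ours is on estimation under information constraints. Acharya et al. (2022) proved a polynomial gap between interactive and noninteractive protocols for block-sparse means. Braverman et al. (2016) proved lower bounds for protocols that revisit their samples. Neither result gives a rate for each number of rounds. Joseph et al. (2020) separated round counts under local privacy using pointer chasing (Nisan and Wigderson, 1993), and our hard families are also pointer chains. For locally private selection among finitely many laws, Gopi et al. (2020) gave a round trade-off with a nearly matching lower bound in a comparison model. Pour et al. (2024) and Kamath et al. (2025) improved the interactive and noninteractive upper bounds. These selection results assume no geometry on the candidate laws. A doubly logarithmic number of rounds also arises in batched Lipschitz bandits (Feng et al., 2022). Our last theorem is a Wasserstein relative of the Hölder projection theorem of Hunt and Kaloshin (1999). Its lower bound uses the same mechanism as the Hadamard counterexample of Kamath et al. (2025).

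This paper makes three contributions, all for Lipschitz rules on Ahlfors-regular families. First, we give a multi-pass router whose risk bound has no logarithmic loss (Theorem 1). Second, for exactly known sources, we prove matching lower bounds against routers that may re-encode the same examples in every pass. They hold uniformly in all four resources when $d\gtrsim n^m$ (Theorem 2), and for fixed $B$ and $R$ in fixed dimension $d>m$ (Theorem 3). Third, we drop the capacity limit and determine, up to logarithms, how much geometry a frozen real-valued fingerprint can keep in the worst case (Theorem 4).

## 2 Methodology

### 2.1 Problem Set-up

Domains $1,\dots,E$ are sources and domain $0$ is the target. Each example has a style variable $X\in\mathcal X=[0,1]^d$, $d\ge3$, with law $\nu_e$ in domain $e$. This is the style *before* encoding. Cubes carry the sup norm, $\mathcal W$ is the 1-Wasserstein distance, and $\nu\phi=\int\phi\,d\nu$.

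The prediction rule of domain $e$ has a parameter $\beta_*^{(e)}$ in a Euclidean space. Training supplies estimates $\hat\nu_e$ and $\hat\beta^{(e)}$ for the sources, independent of the target domain and its sample. Their error is
$$\Delta=\max_{1\le e\le E}\max\{\mathcal W(\hat\nu_e,\nu_e),\ \|\hat\beta^{(e)}-\beta_*^{(e)}\|\}.$$
The target sample $X_1,\dots,X_n$ is i.i.d. from $\nu_0$ and is unlabeled.

**Definition 1 (Router).** The initial history $H_0$ contains the source information and any randomness independent of the target. In pass $r=1,\dots,R$, each $X_i$ is encoded as $Z_i^r$, independently given the sample and $H_{r-1}$. The code has density $q_{r,i}(\cdot\mid X_i,H_{r-1})$ with respect to a probability law $p_{r,i}(\cdot\mid H_{r-1})$. The history $H_r$ appends all these codes, and the estimate $\hat\beta^{(0)}$ is any function of $H_R$.

The router has *capacity $B$* if $\int q_{r,i}\log_2q_{r,i}\,dp_{r,i}\le B$ for every input and history. It is a *$B$-bit router* if $q_{r,i}\le2^B$, which implies capacity $B$. The encoder is *frozen* if $R=1$.

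We take $B$ to be a positive integer. A code consisting of $B$ bits and a seed independent of $X_i$ is a $B$-bit code. The integral in the definition of capacity is the divergence penalized by a variational bottleneck, such as the one in LADDER's training objective.

### 2.2 Model Training: Nets and Discriminators

Put $\epsilon_j=2^{-j}$ and $D(a,b)=\mathcal W(\hat\nu_a,\hat\nu_b)$. Choose nested sets of sources $\mathcal N_0\subset\mathcal N_1\subset\cdots$, where $\mathcal N_j$ is maximal subject to all pairwise distances exceeding $\epsilon_j$. The set $\mathcal N_0$ is a single source, called the root.

A *level-$j$ test* is a pair $a,b\in\mathcal N_j$ with $D(a,b)\le36\epsilon_j$. It carries a 1-Lipschitz discriminator $\phi_{ab}:\mathcal X\to[0,1]$ with $(\hat\nu_a-\hat\nu_b)\phi_{ab}=D(a,b)$, given by Kantorovich duality.

A set $\Phi$ of functions has a *factorization of size $G$* if $\phi(x)=\langle v(x),w_\phi\rangle$ for all $\phi\in\Phi$, with Euclidean vectors satisfying $\|v(x)\|\le1$ and $\|w_\phi\|\le G$. Lemma 2 constructs one of size $5|\Phi|^{1/2-1/d}$ for any finite set of discriminators.

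### 2.3 Model Inference: Re-encoding and Routing

Given the dimension $m$ of the family, set
$$\kappa=m(1-2/d),\qquad \theta_d=\frac{\kappa}{\kappa+2},\qquad \delta_r=(nB)^{-(1-\theta_d^r)/2}.$$
Then $\delta_0=1$ and
$$nB\,\delta_r^2\,(\delta_r/\delta_{r-1})^\kappa=1. \tag{1}$$
Pass $r$ aims to locate the target to accuracy $\delta_r$. It gives most of its capacity to tests near the previous answer. It keeps some for distant tests, so that it can recover from an earlier mistake.

**Algorithm 1 (Multi-pass routing).** Let $\hat e_0$ be the root. For $r=1,\dots,R$, use the levels $j\ge1$ with $\epsilon_j\ge\delta_r$ as follows.

1. *Update.* For $0\le l\le j$, let $\mathcal T_{jl}$ be the level-$j$ tests $(a,b)$ with $D(a,\hat e_{r-1})\le2^l(\delta_{r-1}\vee\epsilon_j)$. Factorize their discriminators with a feature map $v_{jl}$. Put $\lambda_{jl}=\frac1{12}(\delta_r/\epsilon_j)^{1/2}2^{-l/2}$; these weights sum to less than one. Concatenate the maps $\sqrt{\lambda_{jl}}\,v_{jl}$, and add one coordinate to obtain a unit vector $v(x)$. For a level-$j$ test, the smallest $l$ containing it gives
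$$\phi=\langle v,w_\phi\rangle,\qquad \|w_\phi\|^2\le25|\mathcal T_{jl}|^{1-2/d}/\lambda_{jl}. \tag{2}$$
2. *Encode.* For each example draw fresh standard Gaussian vectors $\xi_{i1},\dots,\xi_{iB}$. The code consists of these seeds and the bits $\sigma_{it}=\operatorname{sign}\langle\xi_{it},v(X_i)\rangle$.
3. *Estimate.* For each test at each level, put $\hat\phi=\frac{\sqrt{\pi/2}}{nB}\sum_{i,t}\sigma_{it}\langle\xi_{it},w_\phi\rangle$.
4. *Descend.* Start from the root $a_0$. At level $j$, let $\mathcal C_j=\{a\in\mathcal N_j:D(a,a_{j-1})\le18\epsilon_j\}$. Choose $a_j\in\mathcal C_j$ to minimize the score $\max_{b,b'\in\mathcal C_j}|\hat\nu_a\phi_{bb'}-\hat\phi_{bb'}|$. Let $\hat e_r$ be the last source chosen.

Return $\hat\beta^{(0)}=\hat\beta^{(\hat e_R)}$.

The descent combines navigating nets (Krauthgamer and Lee, 2004) with minimum-distance selection (Yatracos, 1985). The encoding combines a factorization mechanism (Edmonds et al., 2020) with one-bit Gaussian measurements (Plan and Vershynin, 2013).

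## 3 Theoretical Guarantees

**Assumption 1 (Smooth geometry).** The laws $\nu_0,\dots,\nu_E$ are i.i.d. from a probability measure $\Pi$ on a compact family $\mathcal M$. The family is *$m$-regular*: for some $m>0$ and $A\ge1$,
$$A^{-1}t^m\le\Pi\{\nu':\mathcal W(\nu,\nu')\le t\}\le At^m\qquad(\nu\in\mathcal M,\ 0<t\le1).$$
Moreover, $\beta_*^{(e)}=\Psi(\nu_e)$ for a 1-Lipschitz map $\Psi$.

This is the geometry of Jiang et al., imposed before encoding. They also require the distribution of distances to be continuous. We neither use that condition nor impose it on our hard families.

### 3.1 Encoders of Limited Capacity

**Theorem 1 (Routing error).** Under Assumption 1, Algorithm 1 is a $B$-bit router. For all $d\ge3$ and $n,B,R,E\ge1$,
$$\mathbb E\|\hat\beta^{(0)}-\beta_*^{(0)}\|^2\le C\Big\{\mathbb E\Delta^2+E^{-2/m}+n^{-1}+(nB)^{-(1-\theta_d^R)}\Big\},$$
where $C$ depends only on $m$ and $A$.

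To isolate the encoder, suppose now that the source laws and source rules are known exactly, so that $\Delta=0$. Let $\mathfrak R$ be the minimax value of $\mathbb E\|\hat\beta^{(0)}-\beta_*^{(0)}\|^2$, over $R$-pass routers of capacity $B$ and instances satisfying Assumption 1. Let $\mathfrak R^{\rm bit}$ be the same value for $B$-bit routers.

**Theorem 2 (The price of freezing).** For each $m>0$ there are $A_0$ and $C_0$ such that, for $A\ge A_0$, all $n,B,R,E\ge1$ and all $d\ge C_0n^m$,
$$\mathfrak R\asymp\mathfrak R^{\rm bit}\asymp E^{-2/m}+n^{-1}+(nB)^{-(1-\theta^R)},\qquad\theta=\frac m{m+2}.$$
The constants depend only on $m$ and $A$. The two lower-bound terms involving $n$ persist if $\mathcal M$, $\Pi$ and $\Psi$ are known.

The following corollary is obtained by comparing the three terms.

**Corollary 1 (Capacity or updates).** In the setting of Theorem 2:

1. A frozen encoder attains the order $E^{-2/m}+n^{-1}$ if and only if $B\gtrsim\min\{n^{m/2},E^{1+2/m}/n\}$.
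2. For fixed $B$ and $E\ge n^{m/2}$, risk $O(1/n)$ is attainable if and only if
$$R\ge\frac{\log\log n}{\log(1+2/m)}-O(1).$$

**Remark 1 (Interpretation).** For $m=8$ and fixed $B$, the last term is $n^{-0.2}$ with a frozen encoder, $n^{-0.36}$ after one update, and $n^{-0.488}$ after two. Multiplying the capacity of a frozen encoder by a constant leaves the exponent at $0.2$.

Under the generalized linear model assumptions of Jiang et al., excess cross-entropy risk is comparable to squared parameter error on their parameter set. Our rates are then also excess-risk rates. For $R=1$, the lower bound needs the capacity constraint only on average over one domain of $\mathcal M$, because the hard densities are at least $1/2$.

The hierarchy persists in fixed dimension, with $\kappa$ in place of $m$.

**Theorem 3 (Fixed style dimension).** Fix $d\ge3$, $0<m<d$, $B$, $R$, and $A\ge A_0(m,d)$. For all $E$ and all sufficiently large $n$,
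$$\mathfrak R^{\rm bit}\asymp E^{-2/m}+n^{-(1-\theta_d^R)},$$
with constants depending on $d,m,A,B,R$.

### 3.2 Real-Valued Fingerprints

LADDER compares real-valued codes in Wasserstein distance. We now let a frozen encoder be any Markov kernel $q$ from $\mathcal X$ to $[0,1]^{d_s}$, with no capacity limit. We write $q\nu$ for the resulting fingerprint. For $1\le d_s<d$, put
$$k=d_s\vee2,\qquad\alpha=\min\Big\{\frac dk,\ 1+\frac m2\Big(1-\frac kd\Big)\Big\}>1.$$

**Theorem 4 (Sharp Hölder exponent).** Let $d\ge3$, $1\le d_s<d$ and $m>0$.

(a) Every $m$-regular family has a randomized encoder $q$ such that, for all distinct $\nu,\nu'\in\mathcal M$ with $\delta=\mathcal W(\nu,\nu')$,
$$\mathcal W(q\nu,q\nu')\ge c\,\delta^\alpha/\log^9(e/\delta).$$

(b) There are an $m$-regular family and a real 1-Lipschitz rule $\Psi$ with the following property. For every encoder $q$ and every $j\ge1$, some pair in the family satisfies
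$$|\Psi(\nu)-\Psi(\nu')|\asymp\mathcal W(\nu,\nu')\asymp2^{-j/m},\qquad\mathcal W(q\nu,q\nu')\le Cj^C2^{-j\alpha/m}.$$

The constants depend only on $m$ and $d$, and in (a) also on $A$.

**Remark 2 (Smoothness after encoding).** A suitable frozen encoder makes every Lipschitz rule Hölder in the fingerprint, of every order below $1/\alpha$. In general no encoder gives an order above $1/\alpha$. So once $d_s<d$, LADDER's Lipschitz hypothesis on fingerprints does not follow from Lipschitz dependence on the style law, however the encoder is trained. For fixed $d_s$ and $d\to\infty$, the exponent $\alpha$ tends to $1+m/2$.

## 4 Discussion

Freezing is a statistical restriction, and its worst-case cost is governed by the intrinsic dimension of the domain family. The remedy in Algorithm 1 is light. The source classifiers and discriminators stay fixed, and an update only reallocates the code among the discriminators.

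The lower bounds are worst-case statements. They do not contradict Jiang et al., who assume a good encoder. By Corollary 1, capacity of order $E$ is always enough, so we do not expect the penalty to be visible in their experiments, which use at most 64 sources. It matters when sources are numerous and fine-grained.

We do not claim that the source term $\Delta$ in Theorem 1 is optimal, and Theorem 3 does not determine the dependence on $B$. The encoder in Theorem 4(a) is built from knowledge of $\mathcal M$.

## Appendix A. Auxiliary Statements

Constants $c,C>0$ may change from line to line. They have the dependence stated in the theorem being proved.

**Lemma 1 (Packing).** Under Assumption 1, for $0<\epsilon\le1$, a ball of radius $t$ contains at most $C(1+t/\epsilon)^m$ members of $\mathcal M$ that are pairwise at least $\epsilon$ apart. If $\epsilon_j\ge4\Delta$, it contains at most $C(1+t/\epsilon_j)^m$ of the laws $\hat\nu_a$, $a\in\mathcal N_j$.

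For a function $\phi$, let $\phi^l(x)$ be its value at the center of the dyadic cube of side $2^{-l}$ containing $x$.

**Lemma 2 (Factorization).** Let $\Phi$ consist of $N$ 1-Lipschitz functions $\mathcal X\to[0,1]$. Then $\{\phi^L:\phi\in\Phi\}$ has a factorization of size $4\cdot2^{L(d/2-1)}$, and $\Phi$ has one of size $5N^{1/2-1/d}$.

Put $\rho_0=\min_{e\ge1}\mathcal W(\hat\nu_e,\nu_0)$. A level-$j$ test $(a,b)$ is *local* if $\hat\nu_a$ and $\hat\nu_b$ lie within $34\epsilon_j$ of $\nu_0$.

**Lemma 3 (Descent).** Let $t\ge\delta_r\vee\rho_0$. Suppose that in pass $r$ every local test at every level $j\geq1$ with $\epsilon_j\ge t$ satisfies $|\hat\phi-\nu_0\phi|\le\epsilon_j$. Then $\mathcal W(\hat\nu_{\hat e_r},\nu_0)\le52t$.

**Hard families.** Let $\omega$ be uniform on $\{\pm1\}^{\mathbb N}$, and write $\omega_{<j}=(\omega_1,\dots,\omega_{j-1})$. Assign to each finite sign string $u$ a nonzero frequency $f_u\in\mathbb Z_{\ge0}^d$. Strings of different lengths must receive different frequencies. With $s_j=s_02^{-j/m}$, define
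$$h_u(x)=\|f_u\|_\infty\cos(2\pi\langle f_u,x\rangle),\qquad F_\omega=1+\sum_{j\ge1}s_j\omega_jh_{\omega_{<j}}.$$
Put $\bar s_j=s_j\max_{|u|=j-1}\|f_u\|_\infty$. We require $\sum_j\bar s_j\le1/2$, so that $F_\omega$ and all its truncations are densities with values in $[1/2,3/2]$. Let $\nu_\omega$ have density $F_\omega$, and let $\Pi$ be the law of $\nu_\omega$. Thus each digit is written at a frequency determined by the preceding digits.

**Lemma 4 (Geometry).** Let $\chi=\inf_u\|f_u\|_\infty/\|f_u\|_1$ and $c_0=\chi/(4\pi)$. If $\omega$ and $\omega'$ first differ at $j$, then
$$2c_0s_j\le\mathcal W(\nu_\omega,\nu_{\omega'})\le\sum_{l\ge j}s_l.$$
Hence the family is $m$-regular, with $A$ depending only on $m,s_0,\chi$. Every rule with values $\pm c_0s_J$ that depends only on $\omega_{\le J}$ is 1-Lipschitz.

**Hybrid laws.** Fix a router. Let $\pi_i^r$ be the probability density proportional to $\prod_{t\le r}q_{t,i}(Z_i^t\mid x,H_{t-1})$, with $\pi_i^0=1$. Write $\langle g\rangle_i^r=\int g\,\pi_i^r\,dx$. The density $\pi_i^r$ depends only on $H_{r-1}$ and $Z_i^r$.

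Let $K_i^r[1]$ be the law of the pass-$r$ code of an input drawn from $\pi_i^{r-1}$. For a positive density $F$, define
$$K_i^r[F]=\frac{\langle F\rangle_i^r}{\langle F\rangle_i^{r-1}}\,K_i^r[1].$$
The likelihood of the history factorizes over the examples. So if the examples have density $F$, then given $H_{r-1}$ their next codes are independent with laws $K_i^r[F]$.

Fix integers $0=j_0<j_1<\dots<j_R$, and let $F_\omega^r$ be $F_\omega$ truncated after level $j_r$. We use three laws for $(\omega,H_R)$. In each, $\omega$ and $H_0$ are independent and have their true distributions.

- Under the true law $\mathbb P$, pass $r$ uses the kernels $K_i^r[F_\omega]$.
- Under $\mathbb Q$, it uses $K_i^r[F_\omega^r]$.
- Under $\mathbb Q_i$, example $i$ uses $K_i^r[1]$ and the other examples behave as under $\mathbb Q$.

By construction,
$$\text{under }\mathbb Q_i,\text{ the digits after }j_{r-1}\text{ are independent of }(\omega_{\le j_{r-1}},\pi_i^r). \tag{3}$$

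**Lemma 5 (One block of digits per pass).** Put $\eta_{irj}^2=\mathbb E_{\mathbb Q_i}(\langle h_{\omega_{<j}}\rangle_i^r)^2$ and $J=j_R+1$. If
$$\mathcal I:=\sum_{r=1}^R\sum_{i=1}^n\Big(\sum_{j>j_r}s_j\eta_{irj}\Big)^2\le10^{-4},$$
then the router has risk at least $c_0^2s_J^2/4$ for the rule $\Psi(\nu_\omega)=c_0s_J\omega_J$.

## Appendix B. Proofs of Theoretical Statements

### B.1 Proof of Lemma 1

The balls of radius $\epsilon/3$ around the separated laws are disjoint. They lie in a ball of radius $2t+\epsilon$ around any one of those laws. Comparing $\Pi$-measures gives the first bound. For the second, the corresponding true laws are at least $\epsilon_j/2$ apart and lie in a ball of radius $t+\epsilon_j$. ∎

### B.2 Proof of Lemma 2

Sizes are subadditive. Given factorizations $(v_l,w_l)$ of sizes $G_l$ with sum $G$, concatenate the features $\sqrt{G_l/G}\,v_l$ and the coefficients $\sqrt{G/G_l}\,w_l$. This factorizes the sums of the functions with size $G$.

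Put $\phi^{-1}=0$. The function $\phi^l-\phi^{l-1}$ is bounded by $2^{-l}$ and is constant on each of $2^{dl}$ cubes. Cube indicators factorize these functions with size $2^{l(d/2-1)}$. Since $d\ge3$, summing over $l\le L$ proves the first claim.

Take the largest $L$ with $2^{dL}\le N$. The $N$ residuals $\phi-\phi^L$ are bounded by $N^{-1/d}$. Using their rescaled values as features gives size $N^{1/2-1/d}$. Adding this to the first bound proves the second claim. ∎

### B.3 Proof of Lemma 3

The claim is trivial for $t>1$. Otherwise let $J$ be the largest integer with $\epsilon_J\ge t$. We show by induction that $\mathcal W(\hat\nu_{a_j},\nu_0)\le8\epsilon_j$ for $j\le J$. This holds at the root.

At level $j$, some $b\in\mathcal N_j$ lies within $\rho_0+\epsilon_j\le2\epsilon_j$ of $\nu_0$. Since $a_{j-1}$ lies within $16\epsilon_j$ of $\nu_0$, we have $b\in\mathcal C_j$. For the same reason, every pair in $\mathcal C_j$ is a local test. The score of $b$ is therefore at most $3\epsilon_j$, and so is that of $a_j$. Evaluating $\phi_{a_jb}$ gives $D(a_j,b)\le6\epsilon_j$, which completes the induction.

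The remaining steps move a total distance of at most $18\sum_{j>J}\epsilon_j=18\epsilon_J$. The final error is at most $26\epsilon_J\le52t$. ∎

### B.4 Proof of Theorem 1

**Sampling and coverage.** Let $\bar\nu_0$ be the empirical target law, and put $\rho_1=\rho_0\vee4\Delta$. By Lemma 1, a level with $\epsilon_j\ge\rho_1$ has at most $C$ local tests. Call such a level *noisy* if one of these tests has $|\bar\nu_0\phi-\nu_0\phi|>\epsilon_j/2$. Let $\rho$ be the maximum of $\rho_1$ and of $2\epsilon_j$ over the noisy levels. No level with $\epsilon_j\ge\rho$ is noisy.

Local tests do not depend on the target sample, so Hoeffding's inequality gives
$$\mathbb E\rho^2\le\mathbb E\rho_1^2+C\sum_j\epsilon_j^2e^{-n\epsilon_j^2/2}\le\mathbb E\rho_1^2+C/n.$$
Also $\mathbb P(\min_e\mathcal W(\nu_e,\nu_0)>t)\le\exp(-Et^m/A)$. Hence
$$\mathbb E\rho^2\le C(\mathbb E\Delta^2+E^{-2/m}+n^{-1}). \tag{4}$$

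From now on we condition on the sources, on $\nu_0$ and on the target sample, so that only the Gaussian seeds are random. Put
$$\bar\delta_r=\delta_r\vee\rho,\qquad U_r=1\vee\frac{\mathcal W(\hat\nu_{\hat e_r},\nu_0)}{\bar\delta_r}.$$
Then $U_0=1$.

**Accuracy of one test.** Condition also on $H_{r-1}$, and write $U=U_{r-1}$. For a unit vector $v$ and a standard Gaussian vector $\xi$,
$$\mathbb E[\operatorname{sign}\langle\xi,v\rangle\,\langle\xi,w\rangle]=\sqrt{2/\pi}\,\langle v,w\rangle.$$
The variable inside the expectation has sub-Gaussian norm at most $C\|w\|$. Hoeffding's inequality for independent sub-Gaussian variables (Vershynin, 2018, Section 2.6) gives
$$\mathbb P(|\hat\phi-\bar\nu_0\phi|>\epsilon_j/2)\le2\exp(-c\,nB\epsilon_j^2/\|w_\phi\|^2). \tag{5}$$

Consider a local test $(a,b)$ at a level with $t:=\epsilon_j/\bar\delta_r\ge1$. It satisfies $D(a,\hat e_{r-1})\le34\epsilon_j+U\bar\delta_{r-1}$. Since $\epsilon_j\ge\rho$, we have $\bar\delta_{r-1}\le\delta_{r-1}\vee\epsilon_j$. The smallest $l$ containing the test therefore satisfies
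$$2^l\le70U,\qquad2^l(\delta_{r-1}\vee\epsilon_j)\le C(\epsilon_j+U\bar\delta_{r-1}).$$
Put $\Gamma=\delta_{r-1}/\delta_r\ge1$, and note that $\bar\delta_{r-1}/\bar\delta_r\le\Gamma$. Lemma 1 gives $|\mathcal T_{jl}|\le C\Gamma^m(1+U/t)^m$. By (1) and (2),
$$\frac{nB\epsilon_j^2}{\|w_\phi\|^2}\ge c\,nB\delta_r^2\Gamma^{-\kappa}\frac{(\epsilon_j/\delta_r)^{3/2}}{U^{1/2}(1+U/t)^m}\ge\frac{c\,t^{3/2}}{U^{1/2}(1+U/t)^m}.$$

Let $\gamma=(2m+1)/(2m+3)\in(1/3,1)$, and suppose that $t\ge U^\gamma$. If $t\ge U$, the last expression is at least $c(t/U^\gamma)^{3/2}$. If $t<U$, it is at least $c(t/U^\gamma)^{m+3/2}$. In both cases it is at least $ct/U^\gamma$.

**Contraction across passes.** Fix $y\ge1$. Sum (5) over the local tests at all levels with $\epsilon_j\ge yU^\gamma\bar\delta_r$, and apply Lemma 3. This gives
$$\mathbb P(U_r>52yU^\gamma\mid H_{r-1})\le C\sum_{i\ge0}e^{-c2^iy}\le Ce^{-cy}.$$
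Thus $\mathbb E[U_r^2\mid H_{r-1}]\le C_1U_{r-1}^{2\gamma}$ for some $C_1\ge1$. Jensen's inequality and induction give $\mathbb EU_r^2\le C_1^{1/(1-\gamma)}$ for every $r$.

Finally, $\|\hat\beta^{(0)}-\beta_*^{(0)}\|\le2\Delta+U_R\bar\delta_R$. Square this, remove the conditioning, and use (4). ∎

### B.5 Proof of Lemma 4

Let $\phi$ be 1-Lipschitz. Integration by parts in the coordinate of largest frequency gives $|\int\phi h_u\,dx|\le1/\pi$. This proves the upper bound.

For the lower bound, put $u=\omega_{<j}$. The function $\cos(2\pi\langle f_u,x\rangle)/(2\pi\|f_u\|_1)$ is 1-Lipschitz and is orthogonal to the terms at every other level. Its integrals under the two laws differ by $s_j\|f_u\|_\infty/(2\pi\|f_u\|_1)\ge2c_0s_j$.

The remaining claims follow because a prefix of length $j$ has probability $2^{-j}=(s_j/s_0)^m$. ∎

### B.6 Proof of Lemma 5

By the chain rule,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_{r,i}\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(K_i^r[F_\omega^r]\,\|\,K_i^r[F_\omega]\big).$$

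**One code.** Fix $\omega$ and $H_{r-1}$. Regard $a=\langle F_\omega^r\rangle_i^r$ and $b=\langle F_\omega\rangle_i^r$ as functions of $Z_i^r$, with means $\bar a$ and $\bar b$ under $K_i^r[1]$. All four quantities lie in $[1/2,3/2]$. The two kernels have densities $a/\bar a$ and $b/\bar b$ with respect to $K_i^r[1]$. Bounding KL by $\chi^2$ and using Jensen's inequality, their divergence is at most
$$3\int(2|a-b|+6|\bar a-\bar b|)^2\,dK_i^r[1]\le192\int(a-b)^2\,dK_i^r[1].$$

**Change of measure.** On $(\omega,H_{r-1})$, the density of $\mathbb Q$ with respect to $\mathbb Q_i$ telescopes:
$$\prod_{t=1}^{r-1}\frac{\langle F_\omega^t\rangle_i^t}{\langle F_\omega^t\rangle_i^{t-1}}=\langle F_\omega^{r-1}\rangle_i^{r-1}\prod_{t=1}^{r-1}\frac{\langle F_\omega^{t-1}\rangle_i^{t-1}}{\langle F_\omega^t\rangle_i^{t-1}}\le\frac32\prod_t\big(1+2\|F_\omega^t-F_\omega^{t-1}\|_\infty\big)\le\frac{3e}2.$$
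This bound does not grow with $r$, although the same example is reused in every pass. Together with Minkowski's inequality it gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le288e\sum_{r,i}\mathbb E_{\mathbb Q_i}\big(\langle F_\omega-F_\omega^r\rangle_i^r\big)^2\le288e\,\mathcal I\le\tfrac18.$$

**Conclusion.** By Pinsker's inequality, $\mathbb P$ and $\mathbb Q$ are within $1/4$ in total variation. Under $\mathbb Q$, the digit $\omega_J$ is independent of $H_R$. Under $\mathbb P$, any guess of $\omega_J$ is therefore wrong with probability at least $1/4$. A wrong sign costs at least $c_0^2s_J^2$. ∎

### B.7 Proof of Theorem 2

The upper bound follows from Theorem 1, since $\theta_d\le\theta$. It suffices to prove each lower-bound term separately for routers of capacity $B$.

Let $\bar J=\lfloor\log_2d\rfloor$. Give each string of length less than $\bar J$ its own coordinate, other than the last one, and let $f_u$ be the corresponding unit vector. For a string of length $l\ge\bar J$, let $f_u$ be $l+1$ times the last unit vector. Choose $s_0$, depending only on $m$, so that $\sum_jjs_j\le1/2$. Then $\chi=1$ and
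$$\sum_{j>\bar J}\bar s_j\le Cd^{-3/(4m)}. \tag{6}$$

**Coverage.** Take $2E\le2^J<4E$. Give the rule independent random values $\pm c_0s_J$ on the prefixes of length $J$. With probability at least $1/2$, no source shares the target's prefix. The target's sign is then independent of all the data. The risk is at least $c_0^2s_J^2/2\ge cE^{-2/m}$.

**Target sampling.** Compare $n$ raw observations from $F_\omega$ with $n$ observations from its truncation after level $J-1$. By (6), their KL divergence is at most
$$2n\Big(\sum_{j\ge J}\bar s_j\Big)^2\le Cns_J^2+Cnd^{-3/(2m)}.$$
This is at most $1/8$ if $C_0$ is large and $s_J$ is a small constant multiple of $n^{-1/2}$. The last step of the proof of Lemma 5 then gives risk at least $c/n$.

**Information retained about the relevant subtree.** For a string $u$, let $S(u)$ be the set of coordinates assigned to $u$ and its extensions of length less than $\bar J$. Let $I_i^r(u)$ be the KL divergence of the $S(u)$-marginal of $\pi_i^r$ from the uniform law. We claim that
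$$V_r:=\mathbb E_{\mathbb Q_i}I_i^r(\omega_{\le j_{r-1}})\le2B. \tag{7}$$

Under $\mathbb Q_i$, given $\omega$ and $H_{r-1}$, the density $\pi_i^r$ is the posterior of an input $X\sim\pi_i^{r-1}$ after observing its code $Z$. The expected increase of $I_i(u)$ in this step equals the mutual information $I(X_{S(u)};Z)$. This is at most $B$ by the capacity constraint. Hence $V_1\le B$, and for $r\ge2$,
$$V_r\le B+\mathbb E_{\mathbb Q_i}I_i^{r-1}(\omega_{\le j_{r-1}}).$$
By (3), given $\omega_{\le j_{r-2}}$ and $\pi_i^{r-1}$, the string $\omega_{\le j_{r-1}}$ is uniform over at least two extensions. Their coordinate sets are disjoint subsets of $S(\omega_{\le j_{r-2}})$. Divergence from a product measure is superadditive over disjoint sets of coordinates. Therefore $V_r\le B+V_{r-1}/2$, which proves (7).

Now let $j_r<j\le\bar J$. By (3), given $\omega_{\le j_{r-1}}$ and $\pi_i^r$, the coordinate of $\omega_{<j}$ is uniform over at least $2^{j_r-j_{r-1}}$ members of $S(\omega_{\le j_{r-1}})$. By Pinsker's inequality, $(\langle h_u\rangle_i^r)^2$ is at most twice the divergence of the marginal on the coordinate of $u$. Superadditivity and (7) give
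$$\eta_{irj}^2\le4B\,2^{-(j_r-j_{r-1})}.$$
This step is a version of the measure-change bound of Acharya et al. (2022). Using (6) for the deeper levels, we obtain
$$\mathcal I\le CnB\sum_{r=1}^R2^{-2j_r/m}\,2^{-(j_r-j_{r-1})}+CnRd^{-3/(2m)}. \tag{8}$$

**Choice of blocks.** In this proof put $\delta_r=(nB)^{-(1-\theta^r)/2}$, so that (1) holds with $\kappa=m$. We may assume that $\delta_R^2>4/n$, since otherwise the sampling bound suffices. This assumption implies $\theta^R\log_2(nB)>2$.

Let $x_r=m\log_2(1/\delta_r)$. Then $x_r-x_{r-1}=\theta^r\log_2(nB)>2$ for $r\le R$. In particular, $2R\le x_R\le\frac m2\log_2n$. For a constant $y\ge1$, set
$$j_r=\lceil x_r+y+R-r\rceil\qquad(1\le r\le R).$$
These integers are strictly increasing, and $j_r-j_{r-1}\ge x_r-x_{r-1}-2$. By (1), the first term of (8) is at most
$$C\sum_{r=1}^R2^{-2(y+R-r)/m}\le C2^{-2y/m}.$$
The second term is at most $C\,C_0^{-3/(2m)}$, because $R\le C\log n$.

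Choose $y$ and $C_0$, depending only on $m$, so that $\mathcal I\le10^{-4}$. Since $s_{j_R+1}\ge c\delta_R$, Lemma 5 gives risk at least $c\delta_R^2$. ∎

### B.8 Proof of Theorem 3

The upper bound is Theorem 1. The coverage argument of B.7 applies to any hard family, so only the term in $n$ remains.

Use the $\delta_r$ of Section 2.3. Put $x_r=m\log_2(1/\delta_r)$ and $j_r=\lceil x_r+y\rceil$ for $1\le r\le R$. These integers are strictly increasing for large $n$, and $j_r-j_{r-1}\ge x_r-x_{r-1}-1$. Set $j_{-1}=j_0=0$ and $j_{R+1}=\infty$.

**Frequencies.** List the nonzero vectors of $\mathbb Z_{\ge0}^d$ by increasing sup norm. The vector of rank $N$ has norm at most $N^{1/d}$.

Let $u$ have length $j-1$, where $j_t<j\le j_{t+1}$. Its *address* consists of its $\ell=j-1-j_{t-1}$ digits after position $j_{t-1}$. Let $z(u)$ be the integer whose binary expansion is a $1$ followed by the address, with signs read as bits. Give $u$ the frequency of rank $2^t(2z(u)+1)$.

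The rank determines $t$, $\ell$ and the address, and hence also $j$. Moreover,
$$\|f_u\|_\infty\le2^{(t+\ell+2)/d}\le2^{(j+2)/d}.$$
Since $m<d$, a choice of $s_0$ depending only on $m$ and $d$ gives $\sum_j\bar s_j\le1/2$. Also $\chi\ge1/d$.

**Information.** Let $\bar q$ be the density of $K_i^r[1]$ with respect to $p_{r,i}$. For a $B$-bit router,
$$\|\pi_i^r\|_\infty\le2^B\|\pi_i^{r-1}\|_\infty/\bar q(Z_i^r).$$
Under $\mathbb Q_i$, the conditional mean of $1/\bar q(Z_i^r)$ is at most one. Thus
$$\mathbb E_{\mathbb Q_i}\|\pi_i^r\|_2^2\le\mathbb E_{\mathbb Q_i}\|\pi_i^r\|_\infty\le2^{rB}.$$

If $j>j_r$, then $t\ge r$. By (3), the address of $\omega_{<j}$ is uniform and independent of $\pi_i^r$. Distinct addresses give orthogonal cosines, so Bessel's inequality yields
$$\eta_{irj}^2\le2^{2(t+\ell+2)/d}\,2^{-\ell}\,2^{rB}\le C2^{-(1-2/d)(j_t-j_{t-1})}.$$
By (1),
$$\sum_{j>j_r}s_j\eta_{irj}\le C2^{-y/m}\sum_{t=r}^R\delta_t(\delta_t/\delta_{t-1})^{\kappa/2}\le C2^{-y/m}n^{-1/2}.$$
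Hence $\mathcal I\le C2^{-2y/m}$. Choose $y$ large and apply Lemma 5. ∎

### B.9 Proof of Theorem 4

Put $\bar m=\min\{m,2d/k\}$, so that $\alpha=1+\frac{\bar m}2(1-k/d)$. Put $p_i=1/(i(i+1))$. In a unit cube of any dimension, let $Q_i$ be a subcube of side $p_i/3$ whose first coordinate ranges over the middle third of $[1/(i+1),1/i]$. Its distance from the other subcubes $Q_{i'}$ is at least $p_i/3$.

#### Part (a)

**Mixing encoders.** Given encoders $q_1,q_2,\dots$, let $q$ choose $i$ with probability $p_i$ and rescale the output of $q_i$ into $Q_i$. A Kantorovich potential on $Q_i$ can be taken to have values in $[0,p_i/3]$. It remains 1-Lipschitz when set to zero on the other subcubes. Therefore
$$\mathcal W(q\nu,q\nu')\ge(p_i^2/3)\,\mathcal W(q_i\nu,q_i\nu'). \tag{9}$$

For each $\epsilon=2^{-j}$, we construct at most $Cj$ encoders with the following property. Every pair with $16\epsilon<\mathcal W(\nu,\nu')\le32\epsilon$ is separated by at least $c\epsilon^\alpha/j$ by one of them. When the encoders are listed in order of $j$, those for scale $j$ have index at most $Cj^2$. So (9) proves (a).

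**Discriminators.** Each encoder first applies the kernel $T:x\mapsto(1-\epsilon)x+\epsilon\zeta$, where $\zeta$ is uniform on $\mathcal X$. This moves points by at most $\epsilon$. It also gives
$$\mathrm{TV}(T\nu,T\nu')\le(d/\epsilon)\,\mathcal W(\nu,\nu'). \tag{10}$$

Take an $\epsilon$-separated $\epsilon$-net of $\mathcal M$, and take a discriminator for each pair of net points within $34\epsilon$. By Lemma 1 there are $N\le C\epsilon^{-m}$ discriminators. For each pair $\nu,\nu'$ at the present scale, one of them satisfies $(T\nu-T\nu')\phi\ge10\epsilon$.

**Scalar sketches.** We claim the following for any map $v$ into a Euclidean unit ball and any fixed $c_1>0$. There are $Cj$ functions $g:\mathcal X\to[0,1]$ such that, for all $\nu,\nu'\in\mathcal M$,
$$\|(T\nu-T\nu')v\|\ge c_1\epsilon^\alpha\quad\Longrightarrow\quad\max_g|(T\nu-T\nu')g|\ge c\epsilon^\alpha/\sqrt j. \tag{11}$$

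By (10), it suffices to prove this, with $c_1/2$ in place of $c_1$, on a net of $\mathcal M$ whose radius is a small multiple of $\epsilon^{\alpha+1}/j$. This net has at most $e^{Cj}$ pairs. Fix one, with $b=\|(T\nu-T\nu')v\|\ge c_1\epsilon^\alpha/2$.

For a standard Gaussian vector $\xi$, the two means of $\langle\xi,v\rangle$ differ by at least $b$ with probability above $0.3$. Clip this function to $[-\Lambda,\Lambda]$, where $\Lambda=C\sqrt j$. The expected total clipping error under the two laws is at most $2e^{-\Lambda^2/2}\le b/20$. By Markov's inequality, the clipped means differ by at least $b/2$ with probability at least $0.2$. Rescale to $[0,1]$, take $Cj$ independent copies, and apply a union bound. This proves (11). Each $g$ defines an encoder through the first code coordinate.

**Coarse and fine parts.** Let $\tau=2^{-kL}$, where $L\geq1$ is least with $\tau\le\epsilon^{\bar mk/(2d)}$. Then $L\le Cj$ and $\tau^{d/k-1}\asymp\epsilon^{\alpha-1}$. Write $\tilde\phi=\phi^{kL}$ for the quantization of $\phi$ to the grid of side $\tau$. At least one of $\phi-\tilde\phi$ and $\tilde\phi$ separates $T\nu$ from $T\nu'$ by $5\epsilon$.

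Suppose first that $\phi-\tilde\phi$ does. Then $\tau\ge5\epsilon$, which forces $\bar m=m$. The $N$ residuals have a factorization of size $\tau\sqrt N\le C\epsilon^{1-\alpha}$. Its feature map satisfies the premise of (11), which gives the required separation.

Suppose next that $\tilde\phi$ does. If $d_s=1$, Lemma 2 gives a factorization of size $4\tau^{1-d/2}\le C\epsilon^{1-\alpha}$, and (11) applies again.

If $d_s\ge2$, so that $k=d_s$, we embed the grid directly. Its cubes are the leaves of a tree of depth $L$ in which each cube has $2^{kd}$ children. Build the same tree in $[0,1]^k$ by splitting each cube into $2^{dk}$ equal subcubes and shrinking each about its center by the factor $L/(L+1)$. Map grid centers to the centers of the corresponding leaves.

Two centers whose ancestors first differ at depth $l$ are at distance at most $2^{-k(l-1)}$. Their images are at distance at least $2^{-dl}/(e(L+1))$. So the embedding multiplies every distance by at least $c\tau^{d/k-1}/L$. The two laws rounded to the grid are at distance at least $5\epsilon$. Their images are therefore at distance at least $c\epsilon^\alpha/j$. This proves (a).

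#### Part (b)

**The family.** Put
$$N_j=2^{j\bar m/m},\qquad M_j=\lceil p_j^{2d}N_j^{k/2}\rceil,\qquad\tau_j=p_jM_j^{-1/d}/12.$$
From a grid of spacing $\tau_j$ in $Q_j\subset\mathcal X$, choose $M_j$ disjoint adjacent pairs $(x_{ji}^+,x_{ji}^-)$. For each string $u$ of length $j-1$ we choose below a sign vector $\sigma_u\in\{\pm1\}^{M_j}$. With $s_j=s_02^{-j/m}$, define
$$\mu_u=\frac{s_j}{2M_j\tau_j}\sum_i\sigma_{ui}\big(\delta_{x_{ji}^+}-\delta_{x_{ji}^-}\big),\qquad\nu_\omega=\sum_j\big(p_j\,\mathrm{Unif}\{x_{ji}^\pm\}_i+\omega_j\mu_{\omega_{<j}}\big).$$
Since $M_j^{1/d}\le1+p_j^22^{j/m}$, a small $s_0$ ensures $s_j/\tau_j\le p_j$ for all $j$. So each $\nu_\omega$ is a probability law.

Every 1-Lipschitz $\phi$ satisfies $|\mu_u\phi|\le s_j/2$. Equality holds for the function equal to $\pm\sigma_{ui}\tau_j/2$ at $x_{ji}^\pm$ and to zero at all other levels. Thus laws first differing at digit $j$ are at a distance between $s_j$ and $\sum_{l\ge j}s_l$. The family is therefore $m$-regular. The rule $\Psi(\nu_\omega)=c\sum_ls_l\omega_l$ is 1-Lipschitz for small $c$.

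**The signs.** We claim that the signs can be chosen so that, for all $a\in[-1,1]^{M_j}$ and for $u$ uniform over strings of length $j-1$,
$$\mathbb E_u|\langle\sigma_u,a\rangle|\le C\big(\|a\|_1^{1/2}+\|a\|_1\sqrt j\,2^{-j/2}\big). \tag{12}$$

Choose them independently and uniformly. If $a\in\{0,\pm1\}^{M_j}$ has at most $\ell$ nonzero entries, then $\mathbb E\exp(\langle\sigma_u,a\rangle^2/(4\ell))\le\sqrt2$. There are at most $(2M_j+1)^\ell$ such vectors. By Markov's inequality and a union bound, some choice of signs satisfies
$$\sum_u\langle\sigma_u,a\rangle^2\le4\ell\big(2^{j-1}+2\ell\log(2M_j+1)\big)$$
for all such $a$ and all $\ell\ge1$. By convexity, the bound extends to every $a\in[-1,1]^{M_j}$ with $\|a\|_1\le\ell$. Taking $\ell=\lceil\|a\|_1\rceil$ proves (12) when $\|a\|_1\ge1$. The case $\|a\|_1<1$ is immediate.

**Every encoder contracts.** Fix an encoder $q$. Let $\mathcal D_l$ be the partition of the code space into at most $2^{lk}$ dyadic cubes of side $2^{-l}$. For $Q\in\mathcal D_l$, put $a_i^Q=q(Q\mid x_{ji}^+)-q(Q\mid x_{ji}^-)$. Then $\sum_Q\|a^Q\|_1\le2M_j$. By (12) and Cauchy–Schwarz,
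$$\mathbb E_u\sum_{Q\in\mathcal D_l}|q\mu_u(Q)|\le C\frac{s_j}{\tau_j}\Big(\sqrt{2^{lk}/M_j}+\sqrt j\,2^{-j/2}\Big).$$

Write $\|\cdot\|_*$ for the supremum of the integral over 1-Lipschitz functions. The measure $q\mu_u$ has total mass zero and total variation norm at most $s_j/\tau_j$. The dyadic expansion in B.2 therefore gives
$$\|q\mu_u\|_*\le2^{-L}\frac{s_j}{\tau_j}+\sum_{l=1}^L2^{-l}\sum_{Q\in\mathcal D_l}|q\mu_u(Q)|.$$
Take $L=\lceil k^{-1}\log_2M_j\rceil\le Cj$. Since $k\ge2$ and $N_j\le2^j$,
$$\mathbb E_u\|q\mu_u\|_*\le Cj\,\frac{s_j}{\tau_j}\big(M_j^{-1/k}+2^{-j/2}\big)\le Cj^C\,2^{-j/m}N_j^{k/(2d)-1/2}=Cj^C2^{-j\alpha/m}.$$

Finally, let $\omega$ be uniform, and let $\omega'$ differ from it only in digit $j$. Both the laws and the rules then differ by an amount of order $s_j$. Summing the last bound over the levels $l\ge j$ gives
$$\mathbb E\,\mathcal W(q\nu_\omega,q\nu_{\omega'})\le Cj^C2^{-j\alpha/m}.$$
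Some $\omega$ satisfies this bound, which proves (b). ∎

## References

- J. Acharya, C. Canonne, Z. Sun and H. Tyagi (2022). The role of interactivity in structured estimation. arXiv:2203.06870.
- G. Blanchard, G. Lee and C. Scott (2011). Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*.
- M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- A. Edmonds, A. Nikolov and J. Ullman (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.
- Y. Feng, Z. Huang and T. Wang (2022). Lipschitz bandits with batched feedback. *NeurIPS*.
- S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu and H. Zhang (2020). Locally private hypothesis selection. arXiv:2002.09465.
- B. Hunt and V. Kaloshin (1999). Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity* 12.
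- K. Jhawar and L. Wang (2026). When is test-time adaptation identifiable from unlabeled evidence? arXiv:2609.11235.
- Y. Jiang, F. Zhang, S. Zhang and G. Zhu (2026). Chaos is a LADDER: Domain generalization beyond invariance via reweighting. arXiv:2607.26458.
- M. Joseph, J. Mao and A. Roth (2020). Exponential separations in local differential privacy. *SODA*.
- G. Kamath, A. Pour, M. Regehr and D. Woodruff (2025). Query-efficient locally private hypothesis selection via the Scheffé graph. arXiv:2509.16180.
- R. Krauthgamer and J. Lee (2004). Navigating nets: Simple algorithms for proximity search. *SODA*.
- N. Nisan and A. Wigderson (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing* 22.
- Y. Plan and R. Vershynin (2013). Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory* 59.
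- B. Póczos, A. Rinaldo, A. Singh and L. Wasserman (2013). Distribution-free distribution regression. arXiv:1302.0082.
- A. Pour, H. Ashtiani and S. Asoodeh (2024). Sample-optimal locally private hypothesis selection and the provable benefits of interactivity. arXiv:2312.05645.
- Y. Sun, X. Wang, Z. Liu, J. Miller, A. Efros and M. Hardt (2020). Test-time training with self-supervision for generalization under distribution shifts. *ICML*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- D. Wang, E. Shelhamer, S. Liu, B. Olshausen and T. Darrell (2021). Tent: Fully test-time adaptation by entropy minimization. *ICLR*.
- Y. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13.
- Z. Zhou, M. Yang, S.-Y. Tian, K.-Y. Yu, L.-Z. Guo and Y.-F. Li (2026). On the learnability of test-time adaptation: A recovery complexity perspective. arXiv:2605.28057.
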